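# Invariance Widths and the Cost of Accuracy Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order method that discovers its search space from gradients never leaves a subspace that the gradient map preserves. It therefore exploits hidden symmetry automatically, even when the gradients span the whole ambient space. We determine how much of this benefit survives when invariance is only approximate. For a smooth convex function, the $k$th invariance width measures how nearly some $k$-dimensional subspace is preserved. We show that the oracle complexity of certified minimization is governed by a weighted geometric mean of these widths. A deterministic method attains the bound without knowing the subspaces or the widths. A lower bound for randomized methods matches it up to polylogarithmic factors when the hidden dimensions are fixed. With one width, of size $\bar\rho$ relative to the target accuracy, the accelerated complexity is multiplied by $\bar\rho^{1/(2k)}$. If no certificate is required, the sharp factor is $\bar\rho^{1/(2k-1)}$. Certifying a solution can thus be polynomially harder than finding one.

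## 1 Introduction

An accuracy certificate turns oracle answers into a bound on the optimality gap. For a differentiable convex function $F$ on the ball $X=\{x\in\mathbb R^d:\|x\|\le R\}$, one gradient gives

$$F(x)-F_*\le C(x):=\langle\nabla F(x),x\rangle+R\|\nabla F(x)\|. \tag{1}$$

Structure in $F$ can make a small certificate easier to find, but the validity of (1) does not depend on it.

Gladin (2026) gives a cutting-plane method whose oracle count is nearly linear in the number of directions it discovers. That number is $O(k)$, up to a logarithm, if all gradients lie within $\varepsilon/(4R)$ of a $k$-dimensional subspace. He also observes that gradient components inside the current query space, such as those of an isotropic regularizer, cause no discoveries.

This observation extends further. Suppose that $\nabla F(x)\in U$ holds only for points $x$ of a $k$-dimensional subspace $U$. Starting from the origin, the method stays in $U$ and discovers at most $k$ directions, however complicated $F$ is elsewhere. The argument is fragile. A small error in one discovered direction moves the next query off $U$, where the gradient has a larger error, and the errors compound.

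This leads to our question: *how much does an approximately invariant subspace reduce the cost of a certificate?* Write $\kappa=LR^2/\varepsilon$ for an $L$-smooth objective and target accuracy $\varepsilon$. If invariance holds up to an error $\bar\rho\,\varepsilon/R$, the answer for fixed $k$ is $1+\sqrt\kappa\,\bar\rho^{1/(2k)}$ calls, up to logarithms. The tolerance $\varepsilon/(4R)$ that suffices for nearly low-rank gradients therefore gives no improvement on $\sqrt\kappa$. A polylogarithmic count needs $\bar\rho$ of order $\kappa^{-k}$.

**Contributions.**

- We introduce invariance widths and prove a lower bound for every sequence of them. It covers randomized methods and arbitrary valid stopping rules.
- We give a method that matches this bound up to polylogarithmic factors for fixed hidden dimensions, and up to $\kappa^{o(1)}$ for polylogarithmic ones. It needs only $L$, $R$ and $\varepsilon$.
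- We show that several subspaces, which need not be nested, can together be polynomially more useful than the best of them alone.
- For one width, we also determine the complexity of uncertified minimization. Its exponent is different.

**Relation to prior work.** Accuracy certificates are due to Nemirovski et al. (2010), and the closest result is the discovered-dimension bound of Gladin (2026, Theorem 6 and Corollary 7). We borrow his use of tail norms along a flag of subspaces and his determinant count of discoveries. Burns and Liang (2026) obtain certificates at accelerated rates. Grimmer and Wang (2026) show that, under mild conditions, worst-case primal guarantees on the standard classes imply computable gaps at the same rate. On our classes the two rates differ. Symmetry reduction with a known group is classical (Gatermann and Parrilo, 2004). For nonquadratic functions with an unknown, approximately invariant subspace, we know of no earlier bound below the general $O(\sqrt\kappa)$.

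For quadratics, the smallest invariant subspace is a Krylov space, and our widths are close to the distance to uncontrollability (Paige, 1981). The sensitivity of Krylov methods to perturbations is well studied (Greenbaum, 1989; Carpraux et al., 1996; Carson et al., 2022; Sinha, 2026). Our lower bound uses the residual-polynomial technique of Nemirovsky (1992), with the flattened chain and random rotation of Woodworth and Srebro (2016). Polynomials are unavailable for the upper bound. There we use accelerated proximal subproblems (Lin et al., 2015) at several regularization levels (compare Allen-Zhu, 2018), as a nonlinear substitute for shift-and-invert filtering. The new step is to keep a separate discovered space at each level, so that errors compound once per direction instead of once per subproblem.

**Notation.** Unmarked norms are Euclidean, $\Pi_S$ is the projection onto $S$, and logarithms are natural. Constants in $O(\cdot)$ are absolute, including those in exponents. Empty products equal one.

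## 2 The problem and its oracle complexity

Let $F$ be convex with $L$-Lipschitz gradient on $X$, and let $F_*=\min_XF$. A call at $x\in X$ returns $F(x)$ and $\nabla F(x)$. Methods know $L,R,\varepsilon$, use exact arithmetic, and output points of $X$. We assume $\kappa=LR^2/\varepsilon\ge3$.

The *defect* of a linear subspace $U$, and the $k$th *invariance width* of $F$, are

$$\eta(U)=\max_{x\in U\cap X}\operatorname{dist}(\nabla F(x),U),\qquad \eta_k(F)=\min_{\dim U\le k}\eta(U).$$

**Example 1.** Let $F=F_0+E$, where $F_0$ is differentiable and invariant under an unknown group of orthogonal maps, and $\|\nabla E\|\le\eta$ on $X$. The gradient of $F_0$ at a fixed point of the group is again a fixed point. If the fixed space has dimension $k$, then $\eta_k(F)\le\eta$. Perturbations of decreasing size that successively break the symmetry give bounds on several widths.

A *profile* is a sequence $1=\rho_0\ge\rho_1\ge\rho_2\ge\cdots$ of positive numbers. Let $\mathcal F(\rho)$ consist of the functions with

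$$\eta_k(F)\le\rho_k\,\varepsilon/R\quad\text{whenever }\rho_k<1.$$

For $\nu\in\{0,1\}$, define

$$T_\nu(\rho)=\min_{k\ge0}\Big\{k+\sqrt\kappa\prod_{j=1}^k\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{1/(2j-\nu)}\Big\}. \tag{2}$$

For $\nu=0$ and $k\ge1$, the square of the product is the weighted geometric mean $\rho_k^{1/k}\prod_{1\le j<k}\rho_j^{1/(j(j+1))}$.

A randomized method is *reliable* on a class if, on each function of the class, it returns a point with error above $\varepsilon$ with probability at most $1/3$. It is *certifying* if it is reliable on all $L$-smooth convex functions. Every method that stops only when a valid gap bound is at most $\varepsilon$ is certifying.

**Theorem 1.** *There is an absolute $c>0$ with the following property. Fix a profile $\rho$, a value $\nu\in\{0,1\}$ and an integer $1\le n\le cT_\nu(\rho)$, and let $d$ be sufficiently large. Consider a method that is certifying if $\nu=0$, or reliable on $\mathcal F(\rho)$ if $\nu=1$. For some $F\in\mathcal F(\rho)$, it stops within $n$ calls with probability at most $1/2$.*

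Appendix B contains the proof. The corresponding upper bound needs only the single-gradient certificate (1).

**Theorem 2.** *There is a deterministic method that, given $L,R,\varepsilon$, always returns $\hat x\in X$ with $C(\hat x)\le\varepsilon$. For every profile $\rho$, every $F\in\mathcal F(\rho)$, every $p\ge0$ and all integers $0=k_0<k_1<\dots<k_p$, it makes at most*

$$\big((k_p+2)\log\kappa\big)^{O(p+1)}\Big(1+\sqrt\kappa\prod_{j=1}^p\Big(\frac{\rho_{k_j}}{\rho_{k_{j-1}}}\Big)^{1/(2k_j)}\Big) \tag{3}$$

*calls.*

**Corollary 3.** *Let $k$ attain the minimum defining $T_0(\rho)$. On $\mathcal F(\rho)$, the method makes at most*

$$\big((k+2)\log\kappa\big)^{O(\min\{k+1,\sqrt{\log\kappa}\})}\;T_0(\rho)$$

*calls. The factor multiplying $T_0(\rho)$ is polylogarithmic for bounded $k$, and is $\kappa^{o(1)}$ whenever $\log(k+2)=o(\sqrt{\log\kappa})$.*

Both results are proved in Appendix A.5.

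**Example 2.** With only the bound $\rho_1=\kappa^{-1/2}$, certification has complexity $\kappa^{1/4}$, up to logarithms. With only $\rho_2=\kappa^{-3/2}$, it has complexity $\kappa^{1/8}$. If both bounds hold, the product in (3) is $\kappa^{-1/4}\kappa^{-1/4}$, and polylogarithmically many calls suffice.

**Solving without certifying.** A method that trusts the structure can stop earlier.

**Theorem 4.** *Given $k\ge1$ and $0<\bar\rho<1$, a deterministic method finds an $\varepsilon$-minimizer of every $F$ with $\eta_k(F)\le\bar\rho\,\varepsilon/R$ in*

$$\big((k+2)\log\kappa\big)^{O(1)}\big(1+\sqrt\kappa\,\bar\rho^{1/(2k-1)}\big)$$

*calls.*

See Appendix A.6 for the proof. For fixed $k$ and $\bar\rho=\kappa^{-a}$, Theorems 1, 2 and 4 give the following complexities, up to polylogarithmic factors.

| Task | Oracle calls | Polylogarithmic exactly when |
|---|---|---|
| Find an $\varepsilon$-minimizer | $1+\kappa^{1/2-a/(2k-1)}$ | $a\ge k-1/2$ |
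| Find and certify one | $1+\kappa^{1/2-a/(2k)}$ | $a\ge k$ |

At $k=1$ and $a=1/2$, a solution costs polylogarithmically many calls, while every certifying method needs $\Omega(\kappa^{1/4})$.

## 3 A method with nested discovery

Rescale so that $L=R=1$ and $\varepsilon=1/\kappa$. For $\lambda>0$, define the Moreau envelope

$$F_\lambda(y)=\min_{x\in X}\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},$$

and let $J_\lambda y$ be the minimizer. The gradient $\nabla F_\lambda(y)=\lambda(y-J_\lambda y)$ is $\lambda$-Lipschitz on $\mathbb R^d$. Passing to an envelope keeps the defect of every subspace while weakening the effect of a misplaced query.

**Lemma 5.** *For every subspace $U$ and every $y\in\mathbb R^d$,*

$$\operatorname{dist}(\nabla F_\lambda(y),U)\le\eta(U)+\lambda\operatorname{dist}(y,U),\qquad\|\nabla F_\lambda(y)\|\le\lambda(1+\|y\|).$$

Appendix A.1 gives the proof. The lemma explains the exponent for one width. At $\lambda=\Gamma\varepsilon$, each discovery amplifies errors by about $\Gamma$, so we can afford $\Gamma^k\approx1/\bar\rho$. A gradient of the envelope costs about $\sqrt{\kappa/\Gamma}$ calls. To use a second width, we compute these envelope gradients by another discovery process, and so on.

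**Levels.** A *schedule* consists of integers $0=k_0<k_1<\dots<k_p$ and ratios $\Gamma_1,\dots,\Gamma_p\ge1$ with $\prod_j\Gamma_j\le\kappa$. We allow $p=0$. Put $H=(k_p+2)\log\kappa$ and $M=\lceil c_0H^4\rceil$, where $c_0$ is a large absolute constant. Set

$$\lambda_1=\tau_1=\frac\varepsilon{32},\qquad D_j=40\sqrt M\,\Gamma_j,\qquad\lambda_{j+1}=\Gamma_j\lambda_j,\qquad\tau_{j+1}=\frac{\tau_j}{10\sqrt M\,D_j^{k_j}}. \tag{4}$$

Level $j\le p$ stores a matrix $W_j$ whose columns are its discoveries. Let $a_1\ge a_2\ge\cdots$ be the singular values of $W_j$, padded with zeros, and fix corresponding left singular vectors $q_1,q_2,\dots$. Define

$$\sigma_i=\max\{\tau_j,\;10D_j^ia_{i+1}\}\qquad(i\ge0).$$

Let $m$ be the smaller of $k_j$ and the first index $i$ with $\sigma_i=\tau_j$. Put $S_i=\operatorname{span}(q_1,\dots,q_i)$ for $i\le m$, with $S_0=\{0\}$, and define the norm

$$e_j(v)=\max_{0\le i\le m}\frac{\operatorname{dist}(v,S_i)}{\sigma_i}.$$

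We suppress the level index on $a_i,q_i,\sigma_i,S_i,m$, and we set $e_{p+1}=0$.

The current spaces define convex models. Let $\Psi_{p+1}=F_{\lambda_{p+1}}$ and

$$\Psi_j(y)=\min_{x\in S_m}\Big\{\Psi_{j+1}(x)+\frac{\lambda_j}2\|x-y\|^2\Big\}.$$

The next procedure tests whether the restrictions to subspaces are harmless at a point $y$. It always starts from $S_0$, so the $i$th direction is discovered at a point built from the first $i-1$ directions only.

> **Procedure 1: $\mathrm{Check}_j(y)$**
>
> 1. If $j=p+1$, return. Otherwise set $s=1+\lambda_je_j(y)$.
> 2. For $i=0,\dots,m$:
>    - Let $x_i$ minimize $\Psi_{j+1}(x)+\frac{\lambda_j}2\|x-y\|^2$ over $S_i$. Call $\mathrm{Check}_{j+1}(x_i)$.
>    - Let $r_i=\Pi_{S_i^\perp}\nabla\Psi_{j+1}(x_i)$. Compute $u\in S_i^\perp$ with $\|u-r_i/s\|\le\tau_{j+1}/2$.
>    - If $\|u\|>0.9\,\sigma_i$, test $i$ *fails*. In that case, append $u/(10D_j^i)$ to $W_j$, empty $W_1,\dots,W_{j-1}$, and abandon all pending calls.

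> **Algorithm 1: Nested discovery**
>
> 1. Start with empty matrices. Repeat $\mathrm{Check}_1(0)$ until a round ends without a failure.
> 2. In that round, let $y_1=0$ and let $y_{j+1}$ be the last point $x_m$ of $\mathrm{Check}_j(y_j)$.
> 3. Compute $\tilde z\in X$ within $\tau_1/2$ of $J_{\lambda_{p+1}}y_{p+1}$.
> 4. Return $\hat x=\Pi_X(\tilde z-\nabla F(\tilde z))$ and $C(\hat x)$.

The exact minimizers serve only to specify the vectors $u$ and $\tilde z$. Appendix A.4 shows how to compute these vectors to the stated tolerances.

**Theorem 6.** *If $\eta_{k_j}(F)\le\tau_{j+1}$ for $j=1,\dots,p$, then Algorithm 1 returns a point with $C(\hat x)\le\varepsilon$ after at most $H^{O(p+1)}\big(\kappa/\prod_j\Gamma_j\big)^{1/2}$ calls.*

The proof occupies Appendices A.2–A.4. Because $C(\hat x)$ is observable, all schedules can be tried together. This gives Theorem 2.

## 4 Discussion

A subspace that contains all gradients and a subspace that is merely invariant give the same discovered-dimension bound when they are exact. They behave very differently under perturbation. The first tolerates errors of order $\varepsilon/R$. The second loses a factor $\kappa$ of tolerance per dimension, and no certifying method avoids this loss. Between the extremes, (2) gives the cost.

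Two gaps remain. The factor in Corollary 3 is large when the hidden dimension is a power of $\kappa$, so we do not obtain matching bounds in that range. For uncertified minimization, the lower bound holds for all profiles, but we match it only for one width. All results count exact oracle calls, and we make no claim about practical running time.

## A Proofs of the upper bounds

Both appendices use the normalization $L=R=1$. We repeatedly use one consequence of strong convexity: if a $\lambda$-strongly convex function has a subgradient $h$ at $x$, then $x$ is within $\|h\|/\lambda$ of its minimizer.

### A.1 Proof of Lemma 5

First let $y\in U$, and let $z$ minimize $F(x)+\frac\lambda2\|x-y\|^2$ over $U\cap X$. The optimality condition is

$$\Pi_U\nabla F(z)+\lambda(z-y)+\gamma z=0,$$

where $\gamma\ge0$, and $\gamma=0$ unless $\|z\|=1$. The vector $\gamma z$ is also normal to $X$ at $z$. Hence $\Pi_{U^\perp}\nabla F(z)$ is a subgradient at $z$ of the same objective constrained to $X$, and $\|J_\lambda y-z\|\le\eta(U)/\lambda$. Since $y-z\in U$, the vector $\nabla F_\lambda(y)$ is within $\eta(U)$ of $U$.

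For general $y$, compare with $\Pi_Uy$ and use the Lipschitz bound. The second inequality follows from $\|J_\lambda y\|\le1$. ∎

### A.2 The stored discoveries

Assume the hypothesis of Theorem 6, and choose $U_j$ with $\dim U_j\le k_j$ and $\eta(U_j)\le\tau_{j+1}$. For the analysis only, define the norm

$$N_j(v)=\max\Big\{e_{j+1}(v),\ \frac{\operatorname{dist}(v,U_j)}{\tau_{j+1}},\ \|v\|\Big\}\le\frac{\|v\|}{\tau_{j+1}}.$$

By (4), $\log(1/\tau_{p+1})=O(H^2\log M)$. Since $k_p\le H$, we can fix $c_0$ so that every schedule satisfies

$$M\log1.4>1+k_p\log(1+\tau_{p+1}^{-2}). \tag{5}$$

Call $W_j$ *admissible* if it has at most $M$ columns and each column $w$ satisfies $N_j(w)\le1$.

**Lemma 7.** *If a matrix $W_j$ produced by the algorithm is admissible, then:*

*(a) $\sigma_m=\tau_j$;*

*(b) $N_j(v)\le D_j^i\,e_j(v)/(2\Gamma_j)$ for all $i\le m$ and $v\in S_i$;*

*(c) $W_j$ has fewer than $M$ columns.*

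*Proof.* Write $W,D,k$ for $W_j,D_j,k_j$, and let $f=\sqrt M\tau_{j+1}=\tau_j/(10D^k)$. Since $\Pi_{U_j}W$ has rank at most $k$,

$$\sum_{l>k}a_l^2\le\|\Pi_{U_j^\perp}W\|_F^2\le f^2,\qquad a_1^2\le M. \tag{6}$$

Thus $10D^ka_{k+1}\le\tau_j$, which proves (a).

For (b), the case $i=0$ is trivial. Otherwise write $v=\sum_{l\le i}c_lq_l$. Since $l-1<m$,

$$|c_l|\le\operatorname{dist}(v,S_{l-1})\le\sigma_{l-1}e_j(v)=10D^{l-1}a_l\,e_j(v).$$

The vector $a_lq_l$ is the image under $W$ of a unit vector with at most $M$ entries, so $N_j(a_lq_l)\le\sqrt M$. Summing over $l$ gives $N_j(v)\le20\sqrt MD^{i-1}e_j(v)$, which is (b).

For (c), consider a column $w$ appended at test $i\le k$. In terms of the matrix just before the append,

$$w\perp S_i,\qquad\|w\|>0.9\max\{a_{i+1},f\}.$$

The append therefore multiplies $\det(I+WW^\top/f^2)$ by

$$1+w^\top(f^2I+WW^\top)^{-1}w\ge1+\frac{\|w\|^2}{f^2+a_{i+1}^2}>1.4.$$

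By (6), the logarithm of the final determinant is at most $k\log(1+\tau_{j+1}^{-2})+1$. Now (5) proves (c). ∎

### A.3 Accuracy of the checked models

Define the unrestricted counterparts of the models by $\Phi_{p+1}=\Psi_{p+1}$ and

$$\Phi_j(y)=\min_{x\in\mathbb R^d}\Big\{\Phi_{j+1}(x)+\frac{\lambda_j}2\|x-y\|^2\Big\}.$$

Then $\Phi_j$ is the envelope of $F$ with parameter $(\sum_{l=j}^{p+1}1/\lambda_l)^{-1}\le\lambda_j$. The inequalities of Lemma 5 therefore hold for $\Phi_j$ with $\lambda=\lambda_j\le1$.

**Lemma 8.** *Suppose all matrices are admissible at the start of a round. Consider a call $\mathrm{Check}_j(y)$ in that round, with $s=1+\lambda_je_j(y)$. Any column it appends to $W_j$ has $N_j$-norm at most one. If the call ends without a failure at any level, then*

$$e_j(\nabla\Psi_j(y))\le3s,\qquad\|\nabla\Psi_j(y)-\nabla\Phi_j(y)\|\le3s\tau_j. \tag{7}$$

*Proof.* We use downward induction on $j$. The case $j=p+1$ is trivial. For $j\le p$, write $\lambda=\lambda_j$, $D=D_j$, and $\Theta(x)=\Psi_{j+1}(x)+\frac\lambda2\|x-y\|^2$.

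**Step 1: bound the next point.** If test $l$ passes, then $\|r_l\|/s\le0.9\sigma_l+\tau_{j+1}/2\le\sigma_l$. Optimality of $x_l$ over $S_l$ gives $\nabla\Theta(x_l)=r_l-\lambda\Pi_{S_l^\perp}y$. Hence

$$\|\nabla\Theta(x_l)\|\le2s\sigma_l. \tag{8}$$

Suppose the loop reaches index $i$. For $l<i$, strong convexity on $S_i$ gives

$$\operatorname{dist}(x_i,S_l)\le\|x_i-x_l\|\le2s\sigma_l/\lambda.$$

For $l\ge i$ this distance is zero. Together with Lemma 7(b), this yields

$$\lambda e_j(x_i)\le2s,\qquad\lambda_{j+1}N_j(x_i)\le sD^i. \tag{9}$$

Put $s'=1+\lambda_{j+1}N_j(x_i)\le2sD^i$. The value of $s$ inside the call $\mathrm{Check}_{j+1}(x_i)$ is at most $s'$, and (4) gives

$$s'\tau_{j+1}\le s\tau_j/5. \tag{10}$$

**Step 2: bound the residual.** Suppose $\mathrm{Check}_{j+1}(x_i)$ ends without a failure, and let $g=\nabla\Psi_{j+1}(x_i)$. By induction,

$$e_{j+1}(g)\le3s',\qquad\|g-\nabla\Phi_{j+1}(x_i)\|\le3s'\tau_{j+1}. \tag{11}$$

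By Lemma 5, the vector $\nabla\Phi_{j+1}(x_i)$ has norm at most $s'$ and lies within $s'\tau_{j+1}$ of $U_j$. Therefore $N_j(g)\le4s'\le8sD^i$.

Optimality of $x_i$ gives $\Pi_{S_i}g=\lambda(\Pi_{S_i}y-x_i)$. Projection onto $S_i$ does not increase $e_j$, so $e_j(\Pi_{S_i}g)\le3s$ by (9). Lemma 7(b) then gives $N_j(\Pi_{S_i}g)\le1.5sD^i$. Consequently $N_j(r_i/s)\le9.5D^i$, and

$$N_j(u)\le9.5D^i+\tfrac12\le10D^i.$$

This proves the claim about appended columns.

**Step 3: compare with the unrestricted envelope.** Suppose no test fails. Since $\nabla\Psi_j(y)=\lambda(y-x_m)$, the first inequality in (7) follows from (9).

By (8), (10), (11) and Lemma 7(a), the gradient of $\Phi_{j+1}+\frac\lambda2\|\cdot-y\|^2$ at $x_m$ has norm at most

$$2s\tau_j+3s'\tau_{j+1}\le3s\tau_j.$$

Its minimizer $x_*$ thus satisfies $\lambda\|x_m-x_*\|\le3s\tau_j$. Since $\nabla\Phi_j(y)=\lambda(y-x_*)$, the second inequality follows. ∎

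### A.4 Proof of Theorem 6

**Termination.** Among the stored matrices, the norm $N_j$ depends only on $W_{j+1}$. Whenever $W_{j+1}$ changes, $W_j$ is emptied. Lemmas 7(c) and 8 therefore show, by induction over rounds, that all matrices remain admissible and have fewer than $M$ columns.

Each failure lexicographically increases the vector of column counts of $(W_p,\dots,W_1)$. There are thus at most $M^p$ rounds. Each has at most $\sum_{j=1}^p(k_p+1)^j\le2H^p$ tests.

**The certificate.** Let $s_j$ be the value of $s$ in $\mathrm{Check}_j(y_j)$ in the last round. Then $s_1=1$, and (10) gives $s_j\tau_j\le5^{1-j}\tau_1$. The difference $\nabla\Psi_{j+1}(y_{j+1})-\nabla\Psi_j(y_j)$ is the vector $\nabla\Theta(x_m)$ of that call. Its norm is at most $2s_j\tau_j$ by (8) and Lemma 7(a). Also, (7) and Lemma 5 give $\|\nabla\Psi_1(0)\|\le\lambda_1+3\tau_1=4\tau_1$. Summing, we obtain

$$\|h\|\le6.5\,\tau_1\qquad\text{for }h=\nabla F_{\lambda_{p+1}}(y_{p+1}).$$

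Let $z=J_{\lambda_{p+1}}y_{p+1}$ and $G(x)=\Pi_X(x-\nabla F(x))$. The vector $h-\nabla F(z)$ is normal to $X$ at $z$, so $z=\Pi_X(z-\nabla F(z)+h)$. Hence $\|G(z)-z\|\le\|h\|$. The map $x\mapsto G(x)-x$ is 3-Lipschitz, which gives $\|\hat x-\tilde z\|\le8\tau_1$.

The vector $v=\tilde z-\nabla F(\tilde z)-\hat x$ is normal to $X$ at $\hat x$, and $\|\nabla F(\hat x)+v\|\le16\tau_1$. Therefore

$$C(\hat x)=\max_{x\in X}\langle\nabla F(\hat x),\hat x-x\rangle\le\max_{x\in X}\langle\nabla F(\hat x)+v,\hat x-x\rangle\le32\tau_1=\varepsilon.$$

**The cost of a test.** We use two known results.

1. For a convex function with 2-Lipschitz gradient on $X$, an accelerated method that queries only points of $X$ has error $O(\|x_0-x_*\|^2/t^2)$ after $t$ calls (Auslender and Teboulle, 2006; Tseng, 2010).
2. For a convex function on a ball of radius $B$ in $\mathbb R^n$, suppose $\delta$-subgradients of norm at most $G_0$ are available. A cutting-plane method with certificates returns a point with error at most $\delta+\zeta$ after $O(n^2\log(2+nBG_0/\zeta))$ calls (Nemirovski et al., 2010; Gladin et al., 2025; see also Gladin, 2026, Theorem 6).

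Write $\mu=\lambda_{p+1}$. On the $\mu$-strongly convex problem defining $J_\mu y$, the first method halves the distance to the minimizer in $O(\mu^{-1/2})$ calls. Restarting it gives $J_\mu y$ and $\nabla F_\mu(y)$ to accuracy $\delta$, with objective error at most $\delta$, in $O(\mu^{-1/2}\log(2/\delta))$ calls.

Each map $y\mapsto x_i$ is a proximal map and hence nonexpansive. It sends $0$ to a point of norm at most $\|\nabla\Psi_{j+1}(0)\|/\lambda_j$. Downward induction gives $\|\nabla\Psi_j(0)\|\le1$ for all $j$. Thus every point in the recursion has norm at most $p/\lambda_1$.

Given $y$, the point $x_i$ is the first block of the minimizer of

$$F_\mu(x^{(p)})+\sum_{l=j}^p\frac{\lambda_l}2\|x^{(l)}-x^{(l-1)}\|^2,\qquad x^{(j-1)}=y. \tag{12}$$

Here $x^{(j)}$ ranges over $S_i$, and $x^{(l)}$ ranges over the largest space of level $l$ for $l>j$. The gradient $\nabla\Psi_{j+1}(x_i)$ equals $\lambda_{j+1}(x^{(j)}-x^{(j+1)})$ if $j<p$, and $\nabla F_\mu(x_i)$ if $j=p$.

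Problem (12) has at most $H^2$ variables and is $\lambda_1/p^2$-strongly convex. Its minimizer lies in a known ball of radius $B=(H\kappa)^{O(1)}$, on which its gradient has norm $(H\kappa)^{O(1)}$. A gradient with error $\delta$ is a $2B\delta$-subgradient on that ball. The two results therefore give the minimizer within distance $\delta$ in $H^{O(1)}\mu^{-1/2}\log^2(2/\delta)$ calls.

Any point of the recursion is reached from $0$ through at most $p$ such problems. By nonexpansiveness, their errors add. Finally, $\|r_i\|\le1+p/\lambda_1$, while $s\ge1$ is $1/\tau_j$-Lipschitz in $y$. An accuracy $\delta=(\tau_{p+1}/(H\kappa))^{O(1)}$ therefore suffices for every $u$ and for $\tilde z$. Each costs $H^{O(1)}\mu^{-1/2}$ calls. Multiplying by the number of tests proves the theorem. ∎

### A.5 Proofs of Theorem 2 and Corollary 3

**A suitable schedule exists.** Fix $k_1,\dots,k_p$, with the corresponding $H$ and $M$. Put

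$$\gamma_j=(\rho_{k_{j-1}}/\rho_{k_j})^{1/k_j}\ge1,\qquad Z=12800M.$$

Keep only the indices with $\gamma_j\ge Z$. For them, choose powers of two $1\le\Gamma_j\le\gamma_j/Z$ whose product is as large as possible without exceeding $\kappa$. Then

$$\prod_{j\text{ kept}}\Gamma_j\ge\min\Big\{\frac\kappa2,\ (2Z)^{-p}\prod_{j=1}^p\gamma_j\Big\}.$$

For each kept index $j$,

$$\rho_{k_j}=\prod_{l\le j}\gamma_l^{-k_l}\le\prod_{l\le j,\ l\text{ kept}}(Z\Gamma_l)^{-k_l}\le\frac1{32}\prod_{l\le j,\ l\text{ kept}}\frac1{10\sqrt M\,(40\sqrt M\,\Gamma_l)^{k_l}}.$$

Discarding indices can only decrease the value of $M$ used by the algorithm. The resulting schedule therefore satisfies the hypothesis of Theorem 6, and its cost is bounded by (3).

**Searching over schedules.** Give each schedule whose ratios are powers of two the weight

$$w=2^{-p-1}\prod_{j=1}^p\frac1{k_j(k_j+1)(1+\log_2\kappa)}.$$

These weights sum to at most one. At stage $t=1,2,\dots$, run each schedule for $\lfloor2^tw\rfloor$ calls. Stop at the first output with $C(\hat x)\le\varepsilon$.

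The total cost is at most $O(1/w)=H^{O(p+1)}$ times the cost of any successful schedule. The empty schedule succeeds on every $F$. This proves Theorem 2. ∎

**Choosing the dimensions.** Taking $k_j=j$ for $j\le k$ gives the exponent $O(k+1)$ in Corollary 3.

For the other exponent, assume $k\ge1$. Let $H=(k+2)\log\kappa$ and $\delta=\log H/\sqrt{\log\kappa}$. If $\delta>1$, then $H^{\sqrt{\log\kappa}}\ge\kappa$ and the choice $p=0$ suffices.

Otherwise, use the distinct numbers $\min\{k,\lfloor(1+\delta)^t\rfloor\}$, $t\ge0$, as dimensions. There are $O(\sqrt{\log\kappa})$ of them, and one lies in $[j,(1+\delta)j]$ for each $1\le j\le k$. If $P$ is the product in (2), the product in (3) is therefore at most $P^{1/(1+\delta)}$. Finally,

$$\sqrt\kappa\,P^{1/(1+\delta)}\le\kappa^{\delta/2}(1+\sqrt\kappa P)\le H^{\sqrt{\log\kappa}/2}\,T_0(\rho).\qquad∎$$

### A.6 Proof of Theorem 4

Take $p=1$, $k_1=k$ and

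$$\Gamma=\min\{\kappa,\ \bar\rho^{-2/(2k-1)}/(6400M)\}.$$

If $\Gamma<1$, the empty schedule already meets the bound. Otherwise keep $D=40\sqrt M\,\Gamma$, and replace the other parameters in (4) by

$$\lambda_1=\frac\varepsilon2,\qquad\lambda_2=\Gamma\lambda_1,\qquad\tau_1=\frac\varepsilon{4\sqrt\Gamma},\qquad\tau_2=\frac{\tau_1}{20\sqrt MD^{k-1}}.$$

Then $\bar\rho\varepsilon\le(6400M\Gamma)^{-(k-1/2)}\varepsilon\le\tau_2$, and (5) still holds for large $c_0$. Repeat $\mathrm{Check}_1(0)$, omitting test $k$, until a round has no failure.

Lemma 7(b), Lemma 7(c), and the bounds (8), (9) and $N_1(u)\le10D^i$ need only $\tau_1\ge10\sqrt MD^i\tau_2$ for the tested indices $i$. This holds for $i\le k-1$. Hence $W_1$ stays admissible, there are at most $M$ rounds, and the cost is $H^{O(1)}\sqrt{\kappa/\Gamma}$, as required.

Let $x_*$ minimize $\Theta=F_{\lambda_2}+\frac{\lambda_1}2\|\cdot\|^2$ over $\mathbb R^d$. Since $y=0$, a passed test $l$ gives $\|\nabla\Theta(x_l)\|\le\sigma_l$, and so $\|x_*-x_l\|\le\sigma_l/\lambda_1$. We claim that, in the last round,

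$$\operatorname{dist}(x_*,S_m)\le\tau_1/\lambda_1. \tag{13}$$

If $m<k$, this follows from $\sigma_m=\tau_1$.

If $m=k$, then $\sigma_{k-1}=10D^{k-1}a_k>\tau_1$, so $\theta:=\sqrt M\tau_2/a_k<1/2$. A unit vector of $S_k$ has the form $W_1c$ with $\|c\|\le1/a_k$. By (6), it lies within $\theta$ of $U_1$. This forces $\dim U_1=k$. Principal angles between spaces of equal dimension are symmetric, so every unit vector of $U_1$ lies within $\theta$ of $S_k$.

Since $-\lambda_1x_*=\nabla\Phi_1(0)$, Lemma 5 gives $\operatorname{dist}(x_*,U_1)\le\tau_2/\lambda_1$. By (9), $\operatorname{dist}(x_{k-1},U_1)\le\tau_2D^{k-1}/\lambda_2$. For $v=x_*-x_{k-1}$, we obtain

$$\operatorname{dist}(x_*,S_k)\le\theta\|v\|+\operatorname{dist}(v,U_1)\le(10\sqrt M+2)\frac{D^{k-1}\tau_2}{\lambda_1}\le\frac{\tau_1}{\lambda_1}.$$

This proves (13).

The function $\Theta$ is $2\lambda_2$-smooth, and $x_m$ minimizes it over $S_m$. Therefore

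$$\Theta(x_m)-\Theta(x_*)\le\lambda_2\tau_1^2/\lambda_1^2=\varepsilon/8.$$

Evaluating $\Theta$ at a minimizer of $F$ gives $\Theta(x_*)\le F_*+\varepsilon/4$. Thus $F_{\lambda_2}(x_m)\le F_*+3\varepsilon/8$.

Using Appendix A.4, approximate $x_m$ closely enough to change $F_{\lambda_2}$ by at most $\varepsilon/4$. Solve the proximal problem at that point with objective error $\varepsilon/4$. The resulting point of $X$ has value at most $F_*+\varepsilon$. ∎

## B Proof of the lower bound

We prove Theorem 1. We first build a quadratic with the prescribed widths whose residual polynomials are all large. We then turn it into a chain and hide the coordinates of the chain.

**Step 1: choose the spectrum.** Put $\omega_0=1$ and $\omega_j=\rho_j/(80(j+1)^3)$ for $j\ge1$. Define an increasing sequence by

$$\Lambda_1=1,\qquad\Lambda_{j+1}=\Lambda_j(\omega_{j-1}/\omega_j)^{2/(2j-\nu)}.$$

Then

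$$\Lambda_i^{\nu/2}\prod_{l<i}\frac{\Lambda_l}{\Lambda_i}=\omega_{i-1}. \tag{14}$$

Indeed, this holds at $i=1$, and passing from $i$ to $i+1$ multiplies the left side by $(\Lambda_{i+1}/\Lambda_i)^{\nu/2-i}=\omega_i/\omega_{i-1}$.

For $i=1,\dots,n+1$, set

$$t_i=240\,\varepsilon\,i^2\Lambda_i,\qquad\beta_i=80\,\varepsilon\,i^2\omega_{i-1}.$$

Let $A=\operatorname{diag}(t_i)$, $b=(\beta_i)$ and $Q(x)=\frac12\langle Ax,x\rangle-\langle b,x\rangle$. The minimizer $x_*=A^{-1}b$ satisfies $\|x_*\|^2\le\frac19\sum_ii^{-6}<\frac14$. Write $Q_*=Q(x_*)$.

Let $P_n$ be the product in (2) at $k=n$. Since $2/(2j-\nu)\le2/j$,

$$\Lambda_{n+1}\le P_n^{-2}\,80^2\prod_{j\ge1}(1+1/j)^{6/j}\le6400\exp(\pi^2)P_n^{-2}.$$

Thus $t_{n+1}\le1$ whenever $c_1(n+1)\le\sqrt\kappa P_n$, for an absolute constant $c_1$. By (2), $\sqrt\kappa P_n\ge T_\nu(\rho)-n\ge(1/c-1)n$. The choice $c=1/(2c_1+1)$ therefore ensures $0\prec A\preceq I$.

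For $1\le j\le n$, the span of the first $j$ eigenvectors is preserved by $A$. Since $\beta_i=\varepsilon\rho_{i-1}/i$ for $i\ge2$, its defect for $Q$ is

$$\Big(\sum_{i>j}\beta_i^2\Big)^{1/2}\le\varepsilon\rho_j\sqrt{\pi^2/6-1}\le0.81\,\varepsilon\rho_j. \tag{15}$$

**Step 2: bound the residual polynomials.** Let $\ell_i$ be the Lagrange basis for the nodes $t_1,\dots,t_{n+1}$, so that $|\ell_i(0)|=\prod_{l\ne i}t_l/|t_l-t_i|$. By monotonicity of $\Lambda$, the factor with index $l$ is at most $l^2/(l^2-i^2)$ when $l>i$. It is at most $(\Lambda_l/\Lambda_i)\,l^2/(i^2-l^2)$ when $l<i$. Moreover,

$$\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,((n+1)!)^2}{(n+1-i)!\,(n+1+i)!}\le2.$$

By (14), it follows that $|\ell_i(0)|\le2\omega_{i-1}\Lambda_i^{-\nu/2}$.

Every polynomial $\phi$ of degree at most $n$ with $\phi(0)=1$ therefore satisfies

$$1=\sum_i\ell_i(0)\phi(t_i)\le\frac1{40\varepsilon}\sum_i\frac{\beta_i|\phi(t_i)|}{i^2\Lambda_i^{\nu/2}}.$$

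Apply Cauchy–Schwarz, using $i\sqrt{\Lambda_i}=\sqrt{t_i/(240\varepsilon)}$ when $\nu=1$. This gives

$$\|\phi(A)b\|\ge4\varepsilon\quad(\nu=0),\qquad\sum_i\frac{\beta_i^2\phi(t_i)^2}{t_i}\ge\frac{40\varepsilon}{\pi^2}\ge4\varepsilon\quad(\nu=1).$$

For $x\in\mathcal K:=\operatorname{span}(b,Ab,\dots,A^{n-1}b)$, the residual $b-Ax$ equals $\phi(A)b$ for such a polynomial. Hence every $x\in\mathcal K$ satisfies

$$\|b-Ax\|\ge4\varepsilon\quad(\nu=0),\qquad Q(x)\ge Q_*+2\varepsilon\quad(\nu=1). \tag{16}$$

**Step 3: form a flattened chain.** The $t_i$ are distinct and the $\beta_i$ are nonzero, so $b,Ab,\dots,A^nb$ are independent. Orthonormalize them in this order and use the result as coordinates. Now $b$ is supported on the first coordinate, $\mathcal K=\{x:x_{n+1}=0\}$, and $A$ is tridiagonal. Its Cholesky factorization is $A=B^\top B$, where $B$ is invertible and upper bidiagonal with $\|B\|\le1$.

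Put $\xi=\varepsilon\rho_n/6$, $\delta=\xi/(2\sqrt{n+1})$ and $\psi(u)=\frac12\max\{|u|-2\delta,0\}^2$. Define

$$f_t(x)=\sum_{i=1}^t\psi((Bx)_i)-\langle b,x\rangle\qquad(0\le t\le n+1).$$

These functions are convex and 1-smooth, and $f_t\le Q$. For $t\le n$, the function $f_t$ depends only on $x_1,\dots,x_{t+1}$. Since $|\psi'(u)-u|\le2\delta$, on the unit ball we have

$$f_{n+1}\ge Q-\xi,\qquad\|\nabla f_{n+1}-\nabla Q\|\le\xi. \tag{17}$$

For a matrix $V=[v_1\ \cdots\ v_{n+1}]\in\mathbb R^{d\times(n+1)}$ with orthonormal columns, let

$$F_V(z)=f_{n+1}(V^\top z),\qquad\widetilde F_V(z)=f_n(V^\top z).$$

By (15) and (17), $\eta_j(F_V)\le\varepsilon\rho_j$ for $1\le j\le n$. The range of $V$ has zero defect, so all later widths vanish. Thus $F_V\in\mathcal F(\rho)$.

**Step 4: show that early outputs are wrong.** Let $\|x\|\le1$ and $|x_{n+1}|\le\delta$.

Suppose $\nu=1$. The function $Q$ is 2-Lipschitz on the unit ball, and $x$ is within $\delta$ of $\Pi_{\mathcal K}x$. By (16) and (17),

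$$f_{n+1}(x)\ge Q_*+2\varepsilon-2\delta-\xi>f_{n+1}(x_*)+\varepsilon.$$

Suppose instead that $\nu=0$. Since $B\mathcal K=\mathcal K$, the first $n$ rows of $B$ span $B^\top\mathcal K=A\mathcal K$. By (16), this hyperplane has a unit normal $w$ with $\langle b,w\rangle\ge4\varepsilon$. The point $x_*+w/2$ lies in the unit ball, and

$$f_n(x_*+w/2)=f_n(x_*)-\tfrac12\langle b,w\rangle\le Q_*-2\varepsilon.$$

On the other hand, $f_n(x)=f_{n+1}(x)\ge Q_*-\xi$.

Consequently, any $z\in X$ with $|\langle v_{n+1},z\rangle|\le\delta$ has error above $\varepsilon$ for $F_V$ when $\nu=1$, and for $\widetilde F_V$ when $\nu=0$. In each case, the method is required to be reliable on that function.

**Step 5: hide the coordinates.** Draw $V$ uniformly at random. Simulate the method for at most $n$ calls, answering call $t$ with the value and gradient of $z\mapsto f_{t-1}(V^\top z)$. Let $z_1,\dots,z_n$ be the queries and $z_{n+1}$ the output, with undefined points set to zero.

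The point $z_t$ depends only on $v_1,\dots,v_{t-1}$ and the randomness of the method. Given these, each $v_l$ with $l\ge t$ is uniform on the unit sphere of a space of dimension at least $d-n$. Chebyshev's inequality and a union bound show that the event

$$\mathcal E=\{|\langle v_l,z_t\rangle|\le\delta\text{ for all }1\le t\le l\le n+1\}$$

fails with probability at most $(n+1)^2/(\delta^2(d-n))$. For large $d$, this is at most $1/6$.

On $\mathcal E$, we have $|(BV^\top z_t)_i|\le2\delta$ for $i\ge t$. The omitted terms and their derivatives vanish at each query. The simulation then agrees with the true runs on both $F_V$ and $\widetilde F_V$.

If $\mathcal E$ holds and the method stops within $n$ calls, Step 4 shows that it errs on a function for which it is reliable. This joint event therefore has probability at most $1/3$. Averaged over $V$, the run on $F_V$ stops within $n$ calls with probability at most $1/3+1/6=1/2$. The same bound holds for some fixed $V$. ∎
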